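\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\IF}{\mathbb F}
\newcommand{\IC}{\mathbb C}
\newcommand{\IR}{\mathbb R}
\newcommand{\IL}{\mathbb L}
\newcommand{\IP}{\mathbb P}
\newcommand{\sL}{\mathbb L^{\rm s}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bR}{\mathbf R}
\newcommand{\bL}{\mathbf L}
\newcommand{\br}{\mathbf r}
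\newcommand{\bell}{\boldsymbol\ell}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}
\newcommand{\pf}[1]{\noindent\textbf{Proof of #1}\ }
\newcommand{\sq}{\hfill\rule{1.5mm}{1.5mm}\medskip}

\title{Interpolation of arbitrary Loewner data by linear switched systems: minimal orders and stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Loewner framework of Gosea, Petreczky and Antoulas yields a linear switched system that matches samples of generalized transfer functions, provided that the Loewner matrices are square and invertible and no sampling point is an eigenvalue of a Loewner pencil. These hypotheses are removed here. For arbitrary values given on nested left and right tuples with disjoint points, we describe all interpolants and characterize their orders. A rank formula bounds the order of each mode from below, and a linear algebra test decides whether the bound is attained. Deciding whether an arbitrary given order is attained is NP-hard, already for two SISO modes. We also show that every such data set has an interpolant that is exponentially stable under arbitrary switching, with one state for each left or right tuple. It is computed from linear matrix inequalities, and its order cannot be lowered in general. For unbranched tuples and regular Loewner pencils with simple eigenvalues, one extra state per mode suffices to place all poles anywhere off the sampling points.
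\end{abstract}

\section{Introduction}

Model order reduction replaces a dynamical system by one with fewer states and a similar response. In data-driven reduction the system is known only through samples of that response. Two questions then come first: how many states are needed to reproduce the samples, and how many are needed if the model must also be stable?

Linear switched systems (LSS) are hybrid systems made of finitely many linear modes. A switching signal selects the active mode, and coupling matrices transfer the state from one mode to the next. Both questions are more delicate for this class than for a single linear system. The order is a vector, whose components may compete with each other, and stability of the modes does not imply stability under switching \cite{Lib}.

For linear systems, the degrees of all rational interpolants were determined by Antoulas and Anderson \cite{AA86} in the scalar case and by Antoulas, Ball, Kang and Willems \cite{ABKW} in the matrix case. Stable interpolants were studied in \cite{AA89}. Mayo and Antoulas \cite{MA} obtained realizations directly from the Loewner pencil, and treated redundant data under a rank condition. The method was extended to bilinear systems in \cite{AGI} and to LSS by Gosea, Petreczky and Antoulas \cite{GPA}. The main result of the latter paper (Lemmas 4.4 and 5.1) says that the Loewner matrices realize an interpolant if they are square and invertible and no interpolation point is an eigenvalue of their pencils. It makes no statement about stability.

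Later work covers parameter-varying systems \cite{LPV}, nonlinear systems \cite{SA21,KGP} and hybrid systems with jumps \cite{NSA}. The two-sided constructions there again require a regular Loewner pencil or a similar nonsingularity condition. Simard, Moreschini and Astolfi \cite{SA22,SMA} add states to a Loewner model in order to regularize it and to parametrize moment matching interpolants of systems without switching. We use the same idea of bordering the Loewner matrices. We know of no earlier determination of the orders of LSS interpolants, and of no earlier guarantee that a stable one exists.

In this paper the sampling tuples are nested as in \cite{GPA}, left and right points are disjoint, and tangential directions at a common point are independent. The sampled values, the numbers $k_q$ and $\ell_q$ of right and left tuples in mode $q$, and the numbers of modes, inputs and outputs are arbitrary. We prove the following.
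\begin{enumerate}
\item All interpolants are bordered Loewner models, and their orders are characterized exactly in terms of two families of subspaces (Theorem \ref{main}). This gives an explicit lower bound for the order, a necessary and sufficient test for its attainment, and a necessary and sufficient condition for the truncated Loewner model to be exact.
\item For SISO data with tuples of length one, there is a least order, computable in polynomial time. With tuples of length two and only two modes, a least order need not exist, and deciding whether a given order is attained is NP-hard (Theorem \ref{hard}). Unless P${}={}$NP, the subspaces in Theorem \ref{main} therefore cannot be replaced by an efficient test valid for all data.
\item There is always an interpolant of order $(k_q+\ell_q)_q$ that is exponentially stable under arbitrary switching (Theorem \ref{stable}). This order can be necessary even under the hypotheses of \cite{GPA} (Proposition \ref{sharp}).
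\item For unbranched tuples and nonredundant data, we find the least order of an interpolant whose modes have their poles in prescribed regions (Theorem \ref{poles}).
\end{enumerate}

Section 2 fixes the notation for LSS. Section 3 states the interpolation problem and recalls the Loewner pencil. Section 4 treats the orders of interpolants, and Section 5 treats stability. Two small examples are worked out in Section 6, and Section 7 concludes.

\section{Linear switched systems}

Throughout, $\IF$ is $\IR$ or $\IC$, and all matrices, interpolation points and data are over $\IF$. The set of modes is $Q=\{1,\ldots,D\}$. In a formula for mode $q$, the index $p$ runs over $Q\setminus\{q\}$.

\begin{definition}
An LSS $\Sigma$ of order $\mathbf n=(n_q)_{q\in Q}$, with $m$ inputs and $m'$ outputs, consists of matrices $E_q,A_q\in\IF^{n_q\times n_q}$, $B_q\in\IF^{n_q\times m}$, $C_q\in\IF^{m'\times n_q}$ and $K_{p,q}\in\IF^{n_q\times n_p}$, with every $E_q$ invertible. While mode $q$ is active,
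$$
E_q\dot x(t)=A_qx(t)+B_qu(t),\qquad y(t)=C_qx(t).
$$
At a switch from $p$ to $q$ the state satisfies $E_qx(t^+)=K_{p,q}x(t^-)$.
\end{definition}

We allow $n_q=0$ and compare orders componentwise. Two LSS are \emph{equivalent} if one is obtained from the other by a transformation
$$
(E_q,A_q,B_q,C_q,K_{p,q})\mapsto
(Z^L_qE_qZ^R_q,\ Z^L_qA_qZ^R_q,\ Z^L_qB_q,\ C_qZ^R_q,\ Z^L_qK_{p,q}Z^R_p)
$$
with invertible $Z_q^L$ and $Z_q^R$.

A \emph{letter} is a pair $(q,z)\in Q\times\IF$. A \emph{word} is a nonempty sequence of letters in which consecutive modes differ. With $\Phi_q(z)=(zE_q-A_q)^{-1}$, the \emph{generalized transfer functions} of $\Sigma$ are
$$
H\big((q_1,z_1)\cdots(q_j,z_j)\big)=
C_{q_1}\Phi_{q_1}(z_1)K_{q_2,q_1}\Phi_{q_2}(z_2)\cdots K_{q_j,q_{j-1}}\Phi_{q_j}(z_j)B_{q_j}.
$$
By convention, the value of a pencil $zE-A$ at $z=\infty$ is $E$.

\section{Interpolation data and the Loewner framework}

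The constructions of this section are those of \cite{GPA}, written with tangential directions and without assuming that the data come from a system.

\subsection{The generalized controllability and observability matrices}

A \emph{right tuple} $(w;\br)$ consists of a word $w$ and a direction $\br\in\IF^m$. Its mode and its \emph{node} are those of the first letter of $w$. If $w$ has length at least two, deleting that letter gives the \emph{parent} of the tuple. A \emph{left tuple} $(\bell;v)$, with $\bell\in\IF^{m'}$, is treated in the same way, using the last letter of $v$. In the SISO case all directions equal $1$.

We fix finite sets $\Gamma$ of right tuples and $\Theta$ of left tuples with the following properties.
\begin{itemize}
\item[(T1)] Each of the two sets contains the parents of its members.
\item[(T2)] No letter occurs in both $\Gamma$ and $\Theta$.
\item[(T3)] Tuples of length one that have the same letter have linearly independent directions.
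\end{itemize}
Let $\Gamma_q$ and $\Theta_q$ be the sets of tuples of mode $q$, let $k_q=|\Gamma_q|$ and $\ell_q=|\Theta_q|$, and let $\cN_q$ be the set of nodes of $\Gamma_q\cup\Theta_q$.

\begin{definition}
The data are arbitrary matrices $W_q\in\IF^{m'\times k_q}$, $V_q\in\IF^{\ell_q\times m}$ and $\Xi_{p,q}\in\IF^{\ell_q\times k_p}$. An LSS is an interpolant if $zE_q-A_q$ is invertible for all $q$ and all $z\in\cN_q$, and if
\begin{itemize}
\item the column of $W_q$ indexed by $(w;\br)\in\Gamma_q$ is $H(w)\br$;
\item the row of $V_q$ indexed by $(\bell;v)\in\Theta_q$ is $\bell^TH(v)$;
\item the entry of $\Xi_{p,q}$ indexed by $(\bell;v)\in\Theta_q$ and $(w;\br)\in\Gamma_p$ is $\bell^TH(vw)\br$.
\end{itemize}
An order is attained if some interpolant has that order.
\end{definition}

The \emph{generalized controllability matrix} $\cR_q\in\IF^{n_q\times k_q}$ has as columns the products $H(w)\br$, $(w;\br)\in\Gamma_q$, with the first factor $C_q$ omitted. The \emph{generalized observability matrix} $\cO_q\in\IF^{\ell_q\times n_q}$ has as rows the products $\bell^TH(v)$, $(\bell;v)\in\Theta_q$, with the last factor $B_q$ omitted. The interpolation conditions thus read
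\begin{equation}\label{match}
C_q\cR_q=W_q,\qquad \cO_qB_q=V_q,\qquad \cO_qK_{p,q}\cR_p=\Xi_{p,q}.
\end{equation}

Let $\Lambda_q$ and $M_q$ be the diagonal matrices of the nodes of $\Gamma_q$ and $\Theta_q$. The columns of $\bR_q\in\IF^{m\times k_q}$ are the directions for tuples of length one, and zero for longer tuples. The rows of $\bL_q\in\IF^{\ell_q\times m'}$ are defined likewise. The matrix $S_{p,q}\in\{0,1\}^{k_p\times k_q}$ has a $1$ where the row index is the parent of the column index. The matrix $T_{q,p}\in\{0,1\}^{\ell_q\times\ell_p}$ has a $1$ where the column index is the parent of the row index.

\begin{lemma}\label{sylv}
If $zE_q-A_q$ is invertible for all $q$ and $z\in\cN_q$, then $(\cR_q)_q$ and $(\cO_q)_q$ are the unique solutions of
\begin{align}
E_q\cR_q\Lambda_q&=A_q\cR_q+B_q\bR_q+\sum_pK_{p,q}\cR_pS_{p,q},\label{SR}\\
M_q\cO_qE_q&=\cO_qA_q+\bL_qC_q+\sum_pT_{q,p}\cO_pK_{q,p}.\label{SO}
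\end{align}
\end{lemma}

\pf{Lemma \ref{sylv}}
Consider the column $x$ of $\cR_q$ that belongs to a tuple with node $\lambda$. Equation (\ref{SR}) says that $(\lambda E_q-A_q)x$ equals $B_q\br$ if the tuple has length one, and equals $K_{p,q}$ times the column of the parent otherwise. Induction on the length proves the claim. The rows of (\ref{SO}) are treated in the same way. \sq

\subsection{The Loewner pencil}

The \emph{Loewner matrix} $\IL_q$ and the \emph{shifted Loewner matrix} $\sL_q$, both of size $\ell_q\times k_q$, are defined from the data by
\begin{align}
\sL_q&=\IL_q\Lambda_q+V_q\bR_q+\sum_p\Xi_{p,q}S_{p,q},\label{L1}\\
\sL_q&=M_q\IL_q+\bL_qW_q+\sum_pT_{q,p}\Xi_{q,p}.\label{L2}
\end{align}
By (T2), $\Lambda_q$ and $M_q$ have disjoint spectra, so these equations have exactly one solution. Put
$$
\IP_q(z)=\sL_q-z\IL_q,\qquad
\rho_q=\min_{z\in\cN_q\cup\{\infty\}}\rank\IP_q(z).
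$$

\begin{lemma}\label{factor}
Every interpolant satisfies $\IP_q(z)=\cO_q(zE_q-A_q)\cR_q$. Consequently, if $zE_q-A_q$ is invertible at $z\in\IC\cup\{\infty\}$, then
\begin{equation}\label{rankineq}
n_q\geqslant\rank\cR_q+\rank\cO_q-\rank\IP_q(z).
\end{equation}
\end{lemma}

\pf{Lemma \ref{factor}}
Multiply (\ref{SR}) by $\cO_q$ on the left and (\ref{SO}) by $\cR_q$ on the right, and use (\ref{match}). The pair $(-\cO_qE_q\cR_q,\,-\cO_qA_q\cR_q)$ then solves (\ref{L1})--(\ref{L2}), so it equals $(\IL_q,\sL_q)$. Inequality (\ref{rankineq}) is Sylvester's rank inequality. \sq

In this notation, the main result of \cite{GPA} concerns the case $\rho_q=k_q=\ell_q$, in which $(-\IL_q,-\sL_q,V_q,W_q,\Xi_{p,q})$ is an interpolant.

\section{The Loewner framework for LSS - arbitrary data}

\subsection{Bordered Loewner models}

The redundancy of the data is measured by the spaces
\begin{align*}
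\cZ_q&=\{x\in\IF^{k_q}:\ \IL_qx=0,\ W_qx=0,\ \Xi_{q,p}x=0\text{ for all }p\},\\
\cZ'_q&=\{y\in\IF^{1\times\ell_q}:\ y\IL_q=0,\ yV_q=0,\ y\Xi_{p,q}=0\text{ for all }p\}.
\end{align*}
By (\ref{L2}) and (\ref{L1}) respectively, $\sL_q$ annihilates them too. The data are \emph{nonredundant} if all these spaces are zero. This holds, for instance, when every $\IL_q$ is invertible.

A \emph{right family} $\cU=(\cU_q)_q$ consists of subspaces $\cU_q\subseteq\cZ_q$, and a \emph{left family} $\cU'$ of subspaces $\cU_q'\subseteq\cZ_q'$. We write
$$
r_q=k_q-\dim\cU_q,\qquad o_q=\ell_q-\dim\cU_q'.
$$
For any interpolant, the kernels of the $\cR_q$ form a right family and the left kernels of the $\cO_q$ form a left family, by (\ref{match}) and Lemma \ref{factor}. We call this pair the \emph{kernels} of the interpolant.

Given $\cU$ and $\cU'$, choose $X_q\in\IF^{r_q\times k_q}$ with kernel $\cU_q$, and $Y_q\in\IF^{\ell_q\times o_q}$ with left kernel $\cU_q'$. Since $\cU_q\subseteq\cZ_q$ and $\cU'_q\subseteq\cZ'_q$, there are unique matrices with
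\begin{equation}\label{core}
\begin{gathered}
Y_qE_q^0X_q=-\IL_q,\qquad Y_qA_q^0X_q=-\sL_q,\qquad Y_qK^0_{p,q}X_p=\Xi_{p,q},\\
Y_qB^0_q=V_q,\qquad C_q^0X_q=W_q.
\end{gathered}
\end{equation}

\begin{definition}
Let $n_q\geqslant\max(r_q,o_q)$. Split the rows of mode $q$ as $(n_q-o_q,\,o_q)$ and its columns as $(r_q,\,n_q-r_q)$. A bordered Loewner model is a collection of matrices
$$
E_q=\begin{bmatrix}E_q^1&E_q^3\\E_q^0&E_q^2\end{bmatrix},\quad
A_q=\begin{bmatrix}A_q^1&A_q^3\\A_q^0&A_q^2\end{bmatrix},\quad
K_{p,q}=\begin{bmatrix}K_{p,q}^1&K_{p,q}^3\\K_{p,q}^0&K_{p,q}^2\end{bmatrix},
$$
$$
B_q=\begin{bmatrix}B_q^1\\B_q^0\end{bmatrix},\quad
C_q=\begin{bmatrix}C_q^0&C_q^2\end{bmatrix},
$$
whose blocks with label $0$ are given by (\ref{core}) and whose other blocks satisfy
\begin{align}
E_q^1X_q\Lambda_q-A_q^1X_q&=B_q^1\bR_q+\sum_pK^1_{p,q}X_pS_{p,q},\label{B1}\\
M_qY_qE_q^2-Y_qA_q^2&=\bL_qC_q^2+\sum_pT_{q,p}Y_pK^2_{q,p}.\label{B2}
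\end{align}
These models form a nonempty affine space $\cB(\cU,\cU',\mathbf n)$.
\end{definition}

On this space we consider the polynomial
$$
\Delta=\prod_{q\in Q}\ \prod_{z\in\cN_q\cup\{\infty\}}\det(zE_q-A_q).
$$

\begin{lemma}\label{border}
Up to equivalence, the interpolants of order $\mathbf n$ with kernels $(\cU,\cU')$ are exactly the members of $\cB(\cU,\cU',\mathbf n)$ with $\Delta\neq0$.
\end{lemma}

\pf{Lemma \ref{border}}
Take a member with $\Delta\neq0$. We claim that
\begin{equation}\label{normal}
\cR_q=\begin{bmatrix}X_q\\0\end{bmatrix},\qquad \cO_q=\begin{bmatrix}0&Y_q\end{bmatrix}.
\end{equation}
Substitute these matrices into (\ref{SR}). The upper block row is (\ref{B1}). The lower block row, multiplied on the left by the injective matrix $Y_q$, is (\ref{L1}). In the same way, the second block column of (\ref{SO}) is (\ref{B2}), and the first, multiplied on the right by the surjective matrix $X_q$, is (\ref{L2}). Lemma \ref{sylv} proves the claim. Now (\ref{core}) gives (\ref{match}), and the kernels are $(\cU,\cU')$.

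Conversely, take an interpolant with these kernels. An equivalence replaces $\cR_q$ by $(Z_q^R)^{-1}\cR_q$ and $\cO_q$ by $\cO_q(Z_q^L)^{-1}$. Matrices of the same size with the same kernel differ by an invertible left factor, and likewise for left kernels, so we can arrange (\ref{normal}). Then (\ref{match}) and Lemma \ref{factor} give (\ref{core}), and (\ref{SR})--(\ref{SO}) give (\ref{B1})--(\ref{B2}). \sq

\subsection{Construction of interpolants of all possible orders}

It remains to decide when $\Delta$ is not identically zero. Define
\begin{align*}
\cD_q&=\{x\in\IF^{k_q}:\ \bR_qx=0,\ S_{p,q}x\in\cU_p\text{ for all }p\},\\
\cD'_q&=\{y\in\IF^{1\times\ell_q}:\ y\bL_q=0,\ yT_{q,p}\in\cU'_p\text{ for all }p\}.
\end{align*}

\begin{definition}
A right family is admissible if, for all $q\in Q$, $z\in\cN_q$ and $x\in\cD_q$,
\begin{equation}\label{adm}
x\in\cU_q\iff(zI-\Lambda_q)x\in\cU_q.
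\end{equation}
A left family is admissible if $y\in\cU'_q\iff y(zI-M_q)\in\cU'_q$ for all $q\in Q$, $z\in\cN_q$ and $y\in\cD_q'$.
\end{definition}

For a given family this is a comparison of finitely many kernels, which Gaussian elimination decides. The right and left conditions are independent of each other. The modes are coupled through $\cD_q$ and $\cD_q'$.

\begin{theorem}\label{main}
Let the data be arbitrary. An interpolant of order $\mathbf n$ with kernels $(\cU,\cU')$ exists if and only if $\cU$ and $\cU'$ are admissible and
\begin{equation}\label{order}
n_q\geqslant r_q+o_q-\rho_q\qquad\text{for all }q\in Q.
\end{equation}
In that case these interpolants are, up to equivalence, the members of $\cB(\cU,\cU',\mathbf n)$ outside the proper algebraic subset $\Delta=0$. In particular, $\mathbf n$ is attained if and only if (\ref{order}) holds for some pair of admissible families.
\end{theorem}

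\pf{Theorem \ref{main}}
Suppose that such an interpolant exists. Then (\ref{order}) follows from (\ref{rankineq}). For $x\in\cD_q$, equation (\ref{SR}) gives $E_q\cR_q\Lambda_qx=A_q\cR_qx$, and hence
$$
(zE_q-A_q)\cR_qx=E_q\cR_q(zI-\Lambda_q)x.
$$
For $z\in\cN_q$ both $zE_q-A_q$ and $E_q$ are invertible, which proves (\ref{adm}). The left condition follows from (\ref{SO}) in the same way.

Conversely, let the families be admissible and let (\ref{order}) hold. By (\ref{core}), the $o_q\times r_q$ matrix $zE_q^0-A_q^0$ has the same rank as $\IP_q(z)$. Thus $\rho_q\leqslant\min(r_q,o_q)$, so $n_q\geqslant\max(r_q,o_q)$ and $\cB(\cU,\cU',\mathbf n)$ is defined. A product of nonzero polynomials on an affine space is nonzero. By Lemma \ref{border}, it therefore suffices to fix one $q$ and one $z\in\cN_q\cup\{\infty\}$, and to find a bordered model with $zE_q-A_q$ invertible.

\emph{Step 1: completion of a constant matrix.}
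Let $P^0=zE_q^0-A_q^0$ have rank $\tau\geqslant\rho_q$. There is an invertible $n_q\times n_q$ matrix
$$
P=\begin{bmatrix}P^1&P^3\\P^0&P^2\end{bmatrix}.
$$
Indeed, after changes of bases, $P^0$ consists of $I_\tau$ together with $o_q-\tau$ zero rows and $r_q-\tau$ zero columns. By (\ref{order}) there are at least $o_q-\tau$ new columns and $r_q-\tau$ new rows. Match the zero rows with new columns, the zero columns with new rows, and the remaining new rows with the remaining new columns. This gives a permutation matrix.

\emph{Step 2: the blocks with label $1$.}
We find $E_q^1$ and $A_q^1$ such that their pencil has the value $P^1$ at $z$ and
\begin{equation}\label{vanish}
(E_q^1X_q\Lambda_q-A_q^1X_q)x=0\qquad\text{for all }x\in\cD_q.
\end{equation}
First let $z$ be finite. For $x\in\cD_q$, condition (\ref{adm}) shows that $X_q(zI-\Lambda_q)x=0$ implies $X_qx=0$. Hence there is a matrix $E_q^1$ with
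$$
E_q^1X_q(zI-\Lambda_q)x=P^1X_qx\qquad\text{for all }x\in\cD_q,
$$
and $A_q^1=zE_q^1-P^1$ gives (\ref{vanish}).

Now let $z=\infty$ and put $E_q^1=P^1$. If $x\in\cD_q\cap\cU_q$, then (\ref{adm}) at any node gives $\Lambda_qx\in\cU_q$. (If there is no node, then $x=0$.) Hence there is a matrix $A_q^1$ with $A_q^1X_qx=P^1X_q\Lambda_qx$ on $\cD_q$, which is (\ref{vanish}).

The space $\cD_q$ is the common kernel of $\bR_q$ and the matrices $X_pS_{p,q}$. So (\ref{vanish}) implies that (\ref{B1}) can be solved for $B_q^1$ and the $K^1_{p,q}$.

\emph{Step 3: the remaining blocks.}
The transposed argument, using the admissibility of $\cU'$, solves (\ref{B2}) for mode $q$ in such a way that the pencil of $E_q^2$ and $A_q^2$ has the value $P^2$ at $z$. The blocks $E_q^3$ and $A_q^3$ are unconstrained, and we choose them to give the value $P^3$. Set all other blocks with labels $1,2,3$ to zero. Equations (\ref{B1})--(\ref{B2}) for the other modes are homogeneous and involve only these zero blocks, so they hold. The resulting bordered model has $zE_q-A_q=P$. \sq

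The count in Step 1 is the familiar one from block rank completion, see \cite{Woe}. Admissibility is exactly what makes that completion compatible with the Sylvester equations. The theorem leads to the explicit quantity
\begin{equation}\label{delta}
\delta_q=\rank\begin{bmatrix}\IL_q\\W_q\\(\Xi_{q,p})_p\end{bmatrix}
+\rank\begin{bmatrix}\IL_q&V_q&(\Xi_{p,q})_p\end{bmatrix}-\rho_q ,
\end{equation}
that is, $\delta_q=\codim\cZ_q+\codim\cZ_q'-\rho_q$.

\begin{corollary}\label{least}
\begin{itemize}
\item[(a)] For all data, the zero families are admissible. Hence there is an interpolant of order $(k_q+\ell_q-\rho_q)_q$ with $\rank\cR_q=k_q$ and $\rank\cO_q=\ell_q$.
\item[(b)] Every interpolant has $n_q\geqslant\delta_q$ for all $q$. The order $(\delta_q)_q$ is attained if and only if $(\cZ_q)_q$ and $(\cZ_q')_q$ are admissible, and then every larger order is attained.
\item[(c)] For nonredundant data, the least order is $(k_q+\ell_q-\rho_q)_q$. If all $\IL_q$ are invertible, its components are $k_q+\max_{z\in\cN_q}\dim\ker\IP_q(z)$.
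\end{itemize}
\end{corollary}

\pf{Corollary \ref{least}}
For the zero family, let $x\in\cD_q$ satisfy $(zI-\Lambda_q)x=0$. Then $x$ is supported on tuples with first letter $(q,z)$. Those of length at least two have distinct parents, so the equations $S_{p,q}x=0$ force their coefficients to vanish. The remaining coefficients vanish by $\bR_qx=0$ and (T3). The left family is treated alike, and (a) follows from Theorem \ref{main}.

For (b), rewrite (\ref{order}) as
\begin{equation}\label{excess}
n_q\geqslant\delta_q+\dim(\cZ_q/\cU_q)+\dim(\cZ'_q/\cU'_q).
\end{equation}
Part (c) follows from (a) and (b). \sq

For redundant data, Procedures 1 and 2 of \cite{GPA} project the Loewner model onto singular vectors of the $\IL_q$. It is stated there that the matching is exact when only zero singular values are discarded. This requires a further condition (see Section 6.1), which we can now identify.

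\begin{corollary}\label{trunc}
The following statements are equivalent.
\begin{itemize}
\item[(i)] The order $(\rank\IL_q)_q$ is attained.
\item[(ii)] For every $q$, both block matrices in (\ref{delta}) have rank $\rho_q$.
\item[(iii)] The Loewner model, projected onto the singular vectors that belong to the nonzero singular values of the $\IL_q$, is an interpolant.
\end{itemize}
If they hold, the interpolant of this order is unique up to equivalence.
\end{corollary}

\pf{Corollary \ref{trunc}}
Both block matrices have rank at least $\rank\IL_q$, and $\rank\IL_q\geqslant\rho_q$. Under (i) we also have $\rank\IL_q\geqslant\delta_q$, which forces (ii).

Under (ii), $\cZ_q$ and $\cZ'_q$ are the kernel and the left kernel of $\IL_q$. For these families we may take the singular vectors as $X_q$ and $Y_q$. With $n_q=\rho_q$ the borders are empty, and the only member of $\cB$ is the projected model. It has $\Delta\neq0$ by the definition of $\rho_q$, so Lemma \ref{border} gives (iii). Clearly (iii) implies (i).

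By (\ref{excess}), any interpolant of this order has the kernels $(\cZ_q)_q$ and $(\cZ'_q)_q$. Uniqueness follows from Lemma \ref{border}. \sq

The case $\rho_q=k_q=\ell_q$ gives both assertions of \cite[Lemma 5.1]{GPA}: interpolation, and recovery of a sampled system of order $(k_q)_q$.

\begin{remark}\label{real}
{\rm Real models can be obtained from complex nodes. Suppose that $\Gamma$ and $\Theta$ are closed under conjugation and that conjugate tuples carry conjugate values. Let $J_q$ and $J_q'$ be the permutation matrices induced by conjugation on $\Gamma_q$ and $\Theta_q$. Suppose that the families are invariant under $x\mapsto J_q\bar x$ and $y\mapsto\bar yJ'_q$, as the zero families, $(\cZ_q)_q$ and $(\cZ'_q)_q$ are. We can then choose $\bar X_q=X_qJ_q$ and $\bar Y_q=J_q'Y_q$. Conjugating (\ref{core})--(\ref{B2}) shows that $\cB$ is closed under conjugation. A nonzero polynomial on such an affine space cannot vanish at all its real points, so the interpolant in Theorem \ref{main} can be taken real.}
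\end{remark}

\subsection{Computing the minimal order - the SISO case}

When $(\cZ_q)_q$ or $(\cZ'_q)_q$ is not admissible, Theorem \ref{main} asks for large admissible subfamilies. The cost of finding them changes sharply between tuples of length one and tuples of length two.

\begin{theorem}\label{hard}
Consider SISO data with rational nodes and values, and interpolants over $\IF$.
\begin{itemize}
\item[(a)] If all tuples have length one, there is a least attained order, and it can be computed in polynomial time.
\item[(b)] If tuples of length two are allowed, a least order need not exist, and it is NP-hard to decide whether a given order is attained. This holds for $D=2$, square Loewner matrices, and the nested multi-tuples of \cite[Definition 4.3]{GPA} built from distinct positive integers.
\end{itemize}
\end{theorem}

We first describe the kernels that tuples of length one can produce. This is a form of the classical theory \cite{AA86}. Fix a mode $q$ and distinct points $\lambda_1,\ldots,\lambda_\kappa\in\cN_q$, and let $\Lambda=\diag(\lambda_i)$. For a rational function $g$ and $x\in\IF^\kappa$, put $\langle g,x\rangle=\sum_ig(\lambda_i)x_i$. Call a monic polynomial $d$ \emph{allowed} if it has no zero in $\cN_q$, and define
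$$
\cV(d)=\{x\in\IF^\kappa:\ \langle f/d,x\rangle=0\text{ for all polynomials $f$ with }\deg f<\deg d\}.
$$
By the Vandermonde determinant, this space has codimension $\min(\deg d,\kappa)$.

\begin{lemma}\label{scalar}
\begin{itemize}
\item[(a)] If $d$ is allowed, $\zeta\in\cN_q$ and $\sum_ix_i=0$, then $x\in\cV(d)\iff(\zeta I-\Lambda)x\in\cV(d)$.
\item[(b)] For every SISO interpolant, the kernel of $[\Phi_q(\lambda_1)B_q\ \cdots\ \Phi_q(\lambda_\kappa)B_q]$ is $\cV(d)$ for some allowed $d$.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{scalar}}
(a) Let $r=\deg d$. The polynomials of degree at most $r$ are spanned by $d$ together with all $f$ of degree less than $r$. Since $d(\zeta)\neq0$, they are also spanned by $d$ together with all $(\zeta-z)f(z)$. As $\langle1,x\rangle=0$, each of the two conditions says that $\langle g/d,x\rangle=0$ whenever $\deg g\leqslant r$.

(b) Put $A=E_q^{-1}A_q$ and $b=E_q^{-1}B_q$. Let $d$ be the monic polynomial of least degree $r$ with $d(A)b=0$. It divides the characteristic polynomial of $A$, so it is allowed. Write $(d(z)-d(w))/(z-w)=\sum_{j<r}f_j(z)w^j$, where $\deg f_j=r-1-j$. Then
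$$
\Phi_q(z)B_q=\sum_{j<r}\frac{f_j(z)}{d(z)}A^jb.
$$
The vectors $A^jb$ are independent and the $f_j$ form a basis of the polynomials of degree less than $r$, which proves the claim. \sq

\pf{Theorem \ref{hard}}
(a) Here all $S_{p,q}$ and $T_{q,p}$ vanish, so admissibility is a separate condition for each mode. Take the nodes of $\Gamma_q$ as the $\lambda_i$. By Theorem \ref{main} and Lemma \ref{scalar}, the admissible choices of $\cU_q$ are exactly the spaces $\cV(d)\subseteq\cZ_q$ with $d$ allowed. This inclusion says that, for each row $(g_i)$ of $\IL_q$, $W_q$ and the $\Xi_{q,p}$, there is a polynomial $f$ with $\deg f<\deg d$ and $g_id(\lambda_i)=f(\lambda_i)$ for all $i$.

For a fixed degree, these equations define an affine set of monic polynomials $d$. It has an allowed member if and only if it is nonempty and none of the functions $d\mapsto d(\zeta)$, $\zeta\in\cN_q$, vanishes identically on it. Testing the degrees $0,\ldots,k_q$ gives the least $r_q$. The least $o_q$ is found in the same way, and (\ref{order}) gives the least order.

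\medskip
(b) We reduce from exact cover by 3-sets \cite{GJ}, using the standard passage to sparse solutions of linear equations \cite{Nat}. Let $\Pi$ be the incidence matrix of $J$ triples in a set of $3e_0$ elements. An exact cover exists if and only if $\Pi c=\mathbf 1$ has a solution $c\in\IF^J$ with at most $e_0$ nonzero entries, because the triples in the support of $c$ must cover the set. We may assume that $1\leqslant e_0\leqslant J$ and that a rational solution $c^0$ exists, since otherwise the answer is negative. We construct data such that, for $0\leqslant e\leqslant J$,
\begin{equation}\label{claim}
(\delta_1+e,\,\delta_2)\text{ is attained}\iff
\Pi c=\mathbf 1\text{ for some $c$ with at most $e$ nonzero entries.}
\end{equation}

\emph{Step 1: the tuples.}
Put $t=2J$, $\kappa=2t$, $\lambda_i=\kappa+i$ for $i=1,\ldots,\kappa$, and $\Lambda=\diag(\lambda_i)$. For each $i$, the set $\Gamma$ contains the words
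$$
(1,\lambda_i),\qquad(2,\lambda_i^t)(1,\lambda_i),\qquad(2,\xi_i),\qquad(1,\eta_i)(2,\xi_i).
$$
Likewise, $\Theta$ contains $\kappa$ words of length one in each mode, and one child of each of them. The $\xi_i$, the $\eta_i$ and the $4\kappa$ left nodes are the smallest positive integers not yet used. All nodes are then distinct, and $k_q=\ell_q=2\kappa$.

Write vectors as $x=(x',x'')$, according to the lengths one and two. Then $\bR_qx=\sum_ix'_i$ and $S_{p,q}x=(x'',0)$. Similarly, $y\bL_q=\sum_iy_i'$ and $yT_{q,p}=(y'',0)$.

The symbols $\cV(d)$ and $\langle\cdot,\cdot\rangle$ now refer to mode $1$ and the points $\lambda_i$. Let $\cX=\cV(z^t)$, a space of dimension $t$. It is annihilated by $z^{-1},\ldots,z^{-t}$, and $\Lambda^t\cX$ is annihilated by $z^{-t-1},\ldots,z^{-2t}$. Hence
\begin{equation}\label{split}
\IF^\kappa=\cX\oplus\Lambda^t\cX .
\end{equation}
With $g_c(z)=\sum_{j=1}^Jc_j/(z+j)$, define
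$$
\cG=\{x\in\cX:\langle g_c,x\rangle=0\text{ for all }c\in\ker\Pi\},\qquad
\cG_0=\{x\in\cG:\langle g_{c^0},x\rangle=0\}.
$$
Let $N$ be a rational $\kappa\times\kappa$ matrix with kernel $\cG\oplus\Lambda^t\cG_0$.

\emph{Step 2: the data.}
On words of length one, prescribe the values of $z^{-t}$ in mode $1$ and of $z^{-\kappa}$ in mode $2$. Let the other entries of $V_q$ and $W_q$ be zero, and put
$$
\Xi_{1,2}=\diag(0,I_\kappa),\qquad\Xi_{2,1}=\diag(0,N).
$$
These data, and the numbers $\delta_1,\delta_2$, are computable in polynomial time.

All products $\Xi_{p,q}S_{p,q}$ and $T_{q,p}\Xi_{q,p}$ vanish. So the only nonzero block of $\IL_q$ is the leading one, which is the ordinary Loewner matrix of $z^{-t}$ for $q=1$ and of $z^{-\kappa}$ for $q=2$. The identity
$$
\frac{\mu^{-a}-\lambda^{-a}}{\mu-\lambda}=-\sum_{j=1}^a\mu^{-j}\lambda^{-(a+1-j)}
$$
shows that this block is invertible for $q=2$. For $q=1$ it has kernel $\cX$ and left kernel $\cX'$, where $\cX'$ is the analogue of $\cX$ for the left nodes. Therefore
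$$
\cZ_1=\cX\times0,\qquad\cZ_2=0\times(\cG\oplus\Lambda^t\cG_0),\qquad
\cZ_1'=\cX'\times\{y'':y''N=0\},\qquad\cZ_2'=0.
$$

\emph{Step 3: the left family $(\cZ_1',\cZ_2')$ is admissible.}
A vector $y\in\cD_1'$ has $y''=0$ and $\sum_iy_i'=0$, so Lemma \ref{scalar}(a) gives the condition for mode $1$. A vector $y\in\cD_2'$ has $\sum_iy'_i=0$ and $y''\in\cX'$. If also $y(zI-M_2)=0$, then $y$ is a multiple of a unit vector, because the nodes are distinct. No unit vector has zero sum or lies in $\cX'$, so $y=0$.

By (\ref{excess}), the order $(\delta_1+e,\delta_2)$ is now attained if and only if the right family $(\cV\times0,\ \cZ_2)$ is admissible for some subspace $\cV\subseteq\cX$ with $\dim(\cX/\cV)\leqslant e$.

\emph{Step 4: admissibility of this right family.}
If the family is admissible, then $\cV=\cV(d)$ for an allowed $d$, by Theorem \ref{main} and Lemma \ref{scalar}(b). Conversely, such a space satisfies the condition for mode $1$ by Lemma \ref{scalar}(a), because every $x\in\cD_1$ has $x''=0$ and $\sum_ix_i'=0$.

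For mode $2$, a vector $x$ lies in $\cD_2$ if and only if $\sum_ix_i'=0$ and $x''\in\cV$. As in Step 3, the first block of $(zI-\Lambda_2)x$ then vanishes only if $x'=0$. The second block is $zx''-\Lambda^tx''$. By (\ref{split}),
$$
x\in\cZ_2\iff x'=0,\ x''\in\cG,\qquad\quad
(zI-\Lambda_2)x\in\cZ_2\iff x'=0,\ x''\in\cG_0 .
$$
So the condition for mode $2$ is $\cV\cap\cG\subseteq\cG_0$. It holds if and only if, as a functional on $\cV$, $g_{c^0}$ is a linear combination of the $g_c$ with $c\in\ker\Pi$. Equivalently, $g_c$ annihilates $\cV$ for some solution $c$ of $\Pi c=\mathbf 1$.

\emph{Step 5: proof of (\ref{claim}).}
If a solution $c$ has at most $e$ nonzero entries, take $d=z^t\prod_{c_j\neq0}(z+j)$. This polynomial is allowed, since all nodes are positive. The space $\cV(d)$ lies in $\cX$, has codimension at most $e$ there, and is annihilated by $g_c$.

Conversely, suppose that $\cV(d)$ has these three properties for some solution $c$. Since $t+e<\kappa$, we have $\deg d\leqslant t+e$. By duality, for $j=1,\ldots,t$ the function $z^{-j}$ agrees at all $\lambda_i$ with some $f_j/d$, where $\deg f_j<\deg d$. Put $f_0=d$. Each polynomial $f_{j-1}-zf_j$ has degree less than $\kappa$ and has $\kappa$ zeros, so it vanishes. Thus $d=z^tf_t$ with $\deg f_t\leqslant e$.

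In the same way, $g_c$ agrees at all $\lambda_i$ with some $f/d$, where $\deg f<\deg d$. Over the denominator $d\prod_j(z+j)$, the difference $g_c-f/d$ has a numerator of degree less than $J+t+e\leqslant\kappa$. Hence $g_c=f/d$. Every pole $-j$ of $g_c$ is then a zero of $f_t$, so $c$ has at most $e$ nonzero entries. This proves (\ref{claim}), and the choice $e=e_0$ gives NP-hardness.

\emph{Step 6: there is no least order.}
By (\ref{claim}), $(\delta_1+J,\delta_2)$ is attained and $(\delta_1,\delta_2)$ is not. The computation of Step 4, with $\cG_0$ in place of $\cG$, shows that the right family $(\cX\times0,\ 0\times(\cG_0\oplus\Lambda^t\cG_0))$ is admissible. Since $\dim(\cG/\cG_0)\leqslant1$, the order $(\delta_1,\delta_2+1)$ is attained. A least order would therefore have to be $(\delta_1,\delta_2)$, which is not attained. \sq

\section{The Loewner framework for LSS - stable models}

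\subsection{Stability under arbitrary switching}

Fix $\alpha\geqslant0$ such that ${\rm Re}\,z\geqslant-\alpha$ for every node $z$; any sufficiently large $\alpha$ will do. Consider the conditions
\begin{equation}\label{S}
E_q=E_q^*\succ0,\qquad A_q+A_q^*+2\alpha E_q\prec0,\qquad
\begin{bmatrix}E_p&K_{p,q}^*\\K_{p,q}&E_q\end{bmatrix}\succ0
\end{equation}
for all $q$ and $p\neq q$. For $u=0$, they make the energy $x^*E_qx$ decay at a rate larger than $2\alpha$ between switches. By a Schur complement, the energy does not increase at a switch. The system is therefore exponentially stable, uniformly over all switching signals. If in addition
\begin{equation}\label{G}
\begin{bmatrix}A_q+A_q^*&B_q&C_q^*\\B_q^*&-\gamma I&0\\C_q&0&-\gamma I\end{bmatrix}\prec0
\qquad\text{for all }q,
\end{equation}
then the derivative of the energy is at most $\gamma|u|^2-|y|^2/\gamma$. The $L_2$ gain is then at most $\gamma$ for every switching signal. A system with other quadratic storage functions $x^*P_qx$ is brought to this form by the equivalence $Z_q^L=P_qE_q^{-1}$, $Z_q^R=I$.

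Let $\cB_0$ be the space of bordered models for the zero families, with $X_q=I$, $Y_q=I$ and $n_q=k_q+\ell_q$. It is an affine space determined by the data, so (\ref{S}) and (\ref{G}) are linear matrix inequalities (LMIs) on $\cB_0$.

\begin{theorem}\label{stable}
Let the data be arbitrary and let $\alpha$ be as above.
\begin{itemize}
\item[(a)] The LMIs (\ref{S}) have a solution in $\cB_0$. Every such solution is an interpolant of order $(k_q+\ell_q)_q$ that is exponentially stable under arbitrary switching.
\item[(b)] For $\gamma>0$, the LMIs (\ref{S})--(\ref{G}) have a solution in $\cB_0$ if and only if they are satisfied by some interpolant, of any order.
\end{itemize}
\end{theorem}

The projection in Step 3 below plays the role of the linearizing change of variables of output feedback design \cite{SGC}.

\medskip
\pf{Theorem \ref{stable}}
Under (\ref{S}), the Hermitian part of $zE_q-A_q$ is positive definite whenever ${\rm Re}\,z\geqslant-\alpha$. So no node is an eigenvalue, and by Lemma \ref{border} every solution in $\cB_0$ is an interpolant. It remains to prove the two existence statements.

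\emph{Step 1: some interpolant satisfies (\ref{S}).}
Call an LSS \emph{normalized} if all $E_q$ are identity matrices. The data sets produced by normalized systems satisfying (\ref{S}), of all orders, form a linear space: direct sums of systems add the data, and scaling all $C_q$ scales the data.

Suppose that a nonzero linear functional $\varphi$ of the data vanishes on this space. Choose data on which $\varphi\neq0$. By Corollary \ref{least}(a) they have a normalized interpolant, of some order $\mathbf n$. On normalized systems of order $\mathbf n$, the value of $\varphi$ is thus a nonzero rational function of the entries of $A_q,B_q,C_q,K_{p,q}$. But it vanishes on the set defined by (\ref{S}), which is open and contains the systems with $A_q=-(\alpha+1)I$ and $K_{p,q}=0$. This is impossible, so the linear space contains all data sets.

\emph{Step 2: enlargement.}
Let $\Sigma$ be an interpolant satisfying (\ref{S}), and in case (b) also (\ref{G}). By Corollary \ref{least}(a), some normalized system has $\rank\cR_q=k_q$ and $\rank\cO_q=\ell_q$ for all $q$. The corresponding maximal minors are nonzero rational functions. As in Step 1, these ranks are therefore also reached by a system $\tilde\Sigma$ that satisfies (\ref{S}); it need not interpolate.

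Form the direct sum of $\Sigma$ and two copies of $\tilde\Sigma$. In the first copy replace $(\tilde B_q,\tilde C_q)$ by $(\varepsilon\tilde B_q,0)$, and in the second by $(0,\varepsilon\tilde C_q)$. The sum is an interpolant and satisfies (\ref{S}). In case (b) it also satisfies (\ref{G}) for small $\varepsilon>0$, because it does so for $\varepsilon=0$. For the sum,
$$
Z_q:=\begin{bmatrix}\cR_q&\cO_q^*\end{bmatrix}
=\begin{bmatrix}*&*\\\varepsilon\tilde\cR_q&0\\0&\varepsilon\tilde\cO_q^*\end{bmatrix}
$$
has full column rank $k_q+\ell_q$.

\emph{Step 3: projection.}
Replace the sum by
$$
(Z_q^*E_qZ_q,\ Z_q^*A_qZ_q,\ Z_q^*B_q,\ C_qZ_q,\ Z_q^*K_{p,q}Z_p).
$$
The inequalities (\ref{S}) and (\ref{G}) are preserved, since each is transformed by a congruence with an injective block diagonal matrix. By (\ref{match}) and Lemma \ref{factor}, the blocks with label $0$ are $-\IL_q$, $-\sL_q$, $V_q$, $W_q$ and $\Xi_{p,q}$. Multiplying (\ref{SR}) by $\cR_q^*$ on the left gives (\ref{B1}), and multiplying (\ref{SO}) by $\cO_q^*$ on the right gives (\ref{B2}). The projected system thus lies in $\cB_0$. \sq

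In particular, if the sampled system satisfies (\ref{S})--(\ref{G}), then a model with the same gain bound can be computed from the samples alone. The next result shows that the order $k_q+\ell_q$ is needed in general.

\begin{proposition}\label{sharp}
For every $k\geqslant1$ there are SISO data with $D=2$ and $\rho_q=k_q=\ell_q=k$, such that every interpolant with stable modes has $n_1,n_2\geqslant2k$.
\end{proposition}

\pf{Proposition \ref{sharp}}
Let each $\Gamma_q$ and each $\Theta_q$ contain one tuple of every length $1,\ldots,k$, with all nodes different from $1$. Sample the system with $E_q=A_q=I_k$, $B_q=\mathbf e_1$ and $C_q=\mathbf e_k^T$, whose coupling matrices both equal the shift $\mathbf e_1\mapsto\cdots\mapsto\mathbf e_k\mapsto0$. The columns of $\cR_q$ are nonzero multiples of $\mathbf e_1,\ldots,\mathbf e_k$, and the rows of $\cO_q$ are nonzero multiples of $\mathbf e_k^T,\ldots,\mathbf e_1^T$. So $\IL_q$ is invertible, $\IP_q(z)=(1-z)\IL_q$, and $\rho_q=k$.

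Any interpolant has $\rank\cR_q=\rank\cO_q=k$. If its modes are stable, then (\ref{rankineq}) applies at $z=1$ and gives $n_q\geqslant2k$. \sq

\subsection{Construction of models with prescribed poles}

Far fewer extra states may suffice if only the poles of the individual modes are constrained. Call the tuples \emph{unbranched} if $\cD_q=0$ and $\cD_q'=0$ for the zero families and all $q$. In the SISO case this means that each $\Gamma_q$ and each $\Theta_q$ has at most one tuple of length one and no two tuples with the same parent. The multi-tuples of \cite[Section 4]{GPA} with $k^\dagger=\ell^\dagger=1$ are unbranched, and so are those of \cite[Example 5.1]{GPA}.

For such tuples the task reduces to completing a pencil. The completions used below are classical \cite{FL,CS}, and we include the short argument.

\begin{theorem}\label{poles}
Let the tuples be unbranched. For each $q$, let $\Omega_q\subseteq\IC\setminus\cN_q$ contain a point of $\IF$, and let it be closed under conjugation if $\IF=\IR$.
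\begin{itemize}
\item[(a)] Suppose that, for all $q$,
\begin{equation}\label{omega}
n_q\geqslant k_q+\ell_q-\min_{z\in(\IC\cup\{\infty\})\setminus\Omega_q}\rank\IP_q(z).
\end{equation}
Then there is an interpolant of order $\mathbf n$ such that all eigenvalues of $zE_q-A_q$ lie in $\Omega_q$. For nonredundant data, (\ref{omega}) is also necessary.
\item[(b)] Suppose that every $\IP_q$ is square and regular with simple eigenvalues. Let $\chi_q\in\IF[z]$ be any monic polynomials of degree $k_q+1$ without zeros in $\cN_q$. Then there is an interpolant of order $(k_q+1)_q$ in which $E_q^{-1}A_q$ has characteristic polynomial $\chi_q$.
\end{itemize}
\end{theorem}

\pf{Theorem \ref{poles}}
Necessity in (a) follows from (\ref{rankineq}). For the constructions we use the zero families, with $X_q=I$ and $Y_q=I$. As the tuples are unbranched, (\ref{B1})--(\ref{B2}) can be solved for any choice of the blocks of $E_q$ and $A_q$ with labels $1$ and $2$. Call a square pencil \emph{good} if its leading coefficient is invertible and its eigenvalues lie in $\Omega_q$. By Lemma \ref{border}, for (a) it suffices to embed $\IP_q$ as a submatrix in a good pencil of size $n_q$. This problem is invariant under strict equivalence.

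Let $r$ be the normal rank of $\IP_q$, and write the minimum in (\ref{omega}) as $r-g$. By Kronecker's theorem \cite[Chapter XII]{Gan}, $\IP_q$ is strictly equivalent to a direct sum of
\begin{itemize}
\item a good pencil;
\item $k_q-r$ singular blocks $L_\epsilon=z[I_\epsilon\ 0]-[0\ I_\epsilon]$ and $\ell_q-r$ blocks $L_\eta^T$;
\item a regular pencil whose eigenvalues, possibly infinite, lie outside $\Omega_q$.
\end{itemize}
The largest geometric multiplicity in the last summand is $g$. By distributing its elementary divisors, we split it into $g$ regular pencils whose eigenvalues all have geometric multiplicity one.

One additional row turns $L_\epsilon$ into the companion pencil of any monic polynomial of degree $\epsilon+1$. One additional column does the same for $L_\eta^T$. Now consider one of the $g$ regular pencils, say of size $a$. At each of its finitely many eigenvalues its left kernel is a line. Appending a generic column of linear polynomials therefore gives an $a\times(a+1)$ pencil of rank $a$ at every point of $\IC\cup\{\infty\}$. The Kronecker form of such a pencil is $L_a$, and one more row turns it into a companion pencil as before.

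Choose all these polynomials as powers of $z-\omega$, with $\omega\in\Omega_q\cap\IF$. We have added $k_q-r+g$ rows and obtained a good pencil of size $k_q+\ell_q-(r-g)$. Diagonal entries $z-\omega$ give all larger sizes, which proves (a).

For (b), apply the construction with one column and one row to the whole pencil $\IP_q$, with the polynomial $\chi_q$. \sq

\section{Examples}

Both examples are SISO with $D=2$. Each mode has one right tuple, with node $0$, and one left tuple, with node $1$. The data are the same in the two modes.

\subsection{First example}

Let $V_q=W_q=0$ and $\Xi_{p,q}=1$. Then $\IL_q=\sL_q=0$. Each pencil satisfies the rank condition of the linear theory \cite{MA}, with rank zero. Discarding the zero singular values nevertheless gives the zero system, which does not match $\Xi_{p,q}$. Accordingly, condition (ii) of Corollary \ref{trunc} fails.

The data are nonredundant and $\rho_q=0$, so the least order is $(2,2)$ by Corollary \ref{least}. It is attained by
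$$
E_q=I_2,\quad A_q=-I_2,\quad B_q=\begin{bmatrix}1\\0\end{bmatrix},\quad
C_q=\begin{bmatrix}0&2\end{bmatrix},\quad K_{p,q}=\begin{bmatrix}0&0\\1&0\end{bmatrix}.
$$

\subsection{Second example}

Let $W_q=1$, $V_q=2$ and $\Xi_{p,q}=\frac12$. Then $\IL_q=1$ and $\sL_q=2$. The only interpolant of order $(1,1)$ is the Loewner model, which has the unstable pole $2$ in both modes. The bordered model
$$
E_q=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\quad
A_q=\begin{bmatrix}-1&2\\-2&-1\end{bmatrix},\quad
B_q=\begin{bmatrix}1\\2\end{bmatrix},\quad
C_q=\begin{bmatrix}1&3\end{bmatrix},\quad
K_{p,q}=\begin{bmatrix}0&0\\\frac12&0\end{bmatrix}
$$
has $\cR_q=\mathbf e_1$ and $\cO_q=\mathbf e_2^T$, so it matches all six values. Since $E_q\succeq I$, $A_q+A_q^T=-2I$ and $\|K_{p,q}\|=\frac12$, it satisfies (\ref{S}) with $\alpha=0$ and is stable under arbitrary switching. By (\ref{rankineq}) at $z=2$, no stable interpolant has fewer states in either mode.

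\section{Summary and conclusions}

Under the assumptions (T1)--(T3) on the tuples, the Loewner framework for LSS needs no hypothesis on the sampled values. Every interpolant is equivalent to a bordered Loewner model, and the attained orders are determined by admissible families of subspaces together with the ranks of the Loewner pencils at the nodes and at infinity. For nonredundant data, and whenever the redundancy spaces are admissible, the least order is given by (\ref{delta}). In general the modes compete for states, and deciding whether an order is attained is NP-hard.

The borders also provide the freedom needed for stability. With $k_q+\ell_q$ states in mode $q$, stability under arbitrary switching can always be enforced by LMIs, and this number is sharp in the worst case. For unbranched tuples and regular pencils with simple eigenvalues, one extra state per mode assigns all poles.

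All results concern exact matching of the data. We have not addressed the error away from the interpolation points, nor the numerical conditioning of the constructions.

\end{document}
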